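# Sweeping the Diffusion Coefficient: Rigidity and a Sum Rule for Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative SDE built from a velocity and a score is studied as a function of its diffusion coefficient $\epsilon$. When both fields come from a stochastic interpolant, the output law is the same for every $\epsilon$. We ask whether the converse holds, and prove that it does for energy-based scores, under boundedness conditions that are automatic on the torus. If the samplers with $\epsilon=1,2,3,\dots$ have the same output law, then at every time the score is exactly that of the density transported by the velocity. This fails for $\epsilon=1,4,9,\dots$: a set of coefficients bounded away from zero suffices if and only if its reciprocals have infinite sum. The proof rests on a sum rule that recovers the time-integrated score error, up to an explicit factor, from output laws alone. The same viewpoint strengthens the standard likelihood bound to an estimate summed over scales of $\epsilon$, and characterizes how the correlation between input and output can vary with $\epsilon$. In particular, sample diversity can decay like $1/\epsilon$, and no faster.

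## 1 Introduction

### 1.1 Background and motivation

Generative models based on dynamical transport allow the amount of sampling noise to be chosen after training. Albergo, Boffi and Vanden-Eijnden (2025), cited below as ABV, give this freedom a general form. They connect two densities by a stochastic interpolant, for example

$$x_t=(1-t)x_0+tx_1+\sqrt{2t(1-t)}\,z,\tag{1.1}$$

where $x_0\sim\rho_0$, $x_1\sim\rho_1$ and $z\sim\mathsf N(0,Id)$ are independent. If $b$ is the velocity of the interpolant and $s$ is its score, they show that

$$dX^\epsilon_t=\big(b(t,X^\epsilon_t)+\epsilon s(t,X^\epsilon_t)\big)dt+\sqrt{2\epsilon}\,dW_t,\qquad X_0^\epsilon\sim\rho_0,\tag{1.2}$$

has the same marginals for every $\epsilon\ge0$.

In practice $b$ and $s$ come from two separate regressions and need not fit together. The experiments of ABV sweep over constant values of $\epsilon$, and the output law changes along the sweep. This suggests a question:

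> *If the output law does not change with $\epsilon$, must $s$ be the score of the density that $b$ transports?*

Only the final time is observed. Each sampler accumulates errors from the whole interval, diffusion damps the early ones, and errors made at different times can cancel. We will see that they can cancel exactly for infinitely many samplers at once. To decide when this happens, we let $\epsilon$ be complex. For imaginary $\epsilon$, the Fokker–Planck equation becomes an equation of Schrödinger type, and diffusive damping disappears.

### 1.2 Main contributions and organization

In Section 2 we answer the question for energy-based scores.

- Section 2.2 proves a sum rule. A Hardy norm in $\epsilon$ of the gap between the SDE and ODE outputs is comparable, above and below, to the integrated Fisher divergence along the whole path.
- Section 2.3 deduces rigidity and determines which sets of coefficients bounded away from zero are enough for it.

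In Section 3 we apply the same viewpoint to two other effects of $\epsilon$ discussed by ABV, using an identity stated in Section 3.1.

- Section 3.2 shows that, for bounded errors and over an explicit range of $\epsilon$, their likelihood bound can be nearly attained on only a bounded number of scales.
- Section 3.3 characterizes the possible input–output correlations of exact models by a Pick matrix. Diversity need not grow with $\epsilon$, even for (1.1) between two Gaussians.

Section 4 lists what remains open. Proofs are collected in the appendices.

### 1.3 Related work

**Tuning the diffusion coefficient.** The benefits of adjusting sampling noise are documented by Karras et al. (2022) and Ma et al. (2024); see also Behjoo and Zhang (2026). Cao et al. (2023) analyze the leading-order effect of score errors at zero and at large diffusion. The likelihood bounds of Song et al. (2021) and ABV treat one sampler at a time, and Chen and Vanden-Eijnden (2026) optimize a path-space bound of this kind. Our results constrain different samplers jointly.

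**The ODE–SDE gap.** Lai et al. (2023) penalize the failure of a learned score to satisfy its evolution equation. Deveney et al. (2023) bound the gap between ODE and SDE samples by such a residual, and Chen et al. (2026) do so for conditional models. These bounds go from internal consistency to agreement of the outputs. We know of no earlier result in the opposite direction for constant coefficients.

**Spectral theory and sum rules.** For bounded operators $A_t\ge0$ on a fixed Hilbert space, the link between $\dot\psi=-\epsilon A_t\psi$ and spaces of analytic functions is classical (de Branges, 1968; Brodskii, 1971). Lemma 8 is the Green identity of that theory. Here the operators are unbounded, and the inner product that makes them symmetric moves with the unknown error. Deriving sum rules from positive harmonic functions is a standard method for passive systems (Bernland et al., 2011). Our rigidity theorem is analogous to the fact that a potential which does not scatter one plane wave must vanish (Bayliss et al., 1989).

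**Constructions.** The infinite product in Appendix B.3 follows Luxemburg and Korevaar (1971). The factorization in Appendix B.6 is the one used for lossless filter banks (Vaidyanathan, 1993) and in quantum signal processing. The mechanism in Proposition 12 is Taylor dispersion (Taylor, 1953).

### 1.4 Notation

The space $\Omega$ is $\mathbb R^d$ or the flat torus $\mathbb T^d$, and $\mathbb C_+=\{\operatorname{Re}\epsilon>0\}$. Inner products are linear in their first argument. The Hardy space $H^2$ consists of Hilbert-valued holomorphic functions on $\mathbb C_+$ with

$$\|F\|_{H^2}^2=\sup_{x>0}\frac1{2\pi}\int_{\mathbb R}\|F(x+i\xi)\|^2d\xi<\infty .$$

We use the following standard facts (Garnett, 2007). This norm equals the corresponding integral of the boundary values, and the reproducing kernel is $1/(\epsilon+\bar\epsilon')$. By Blaschke's theorem, a holomorphic function that is bounded or in $H^2$ is identically zero if it vanishes on a set $\mathcal E\subset(0,\infty)$ with

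$$\sum_{\epsilon\in\mathcal E}\frac{\epsilon}{1+\epsilon^2}=\infty.\tag{1.3}$$

## 2 The diffusion sweep

### 2.1 Definitions and assumptions

**Definition 1 (Model).** A *model* consists of a smooth positive probability density $\rho_0$ and smooth vector fields $b,s$ on $[0,1]\times\Omega$. We require that $\nabla b$ be bounded and, on $\mathbb R^d$, that $x\cdot s\le C(1+|x|^2)$, so that (1.2) does not explode. We write $\rho^\epsilon(t)$ for the density of $X_t^\epsilon$, and $r=\rho^0$ for the density of the ODE. The model is *consistent* if $s=\nabla\log r$. Its *defect* is

$$\mathcal I=\int_0^1\!\!\int_\Omega|s-\nabla\log r|^2\,r\,dx\,dt.$$

The densities solve the Fokker–Planck equation

$$\partial_t\rho^\epsilon+\nabla\cdot(b\rho^\epsilon)=\epsilon\nabla\cdot(\nabla\rho^\epsilon-s\rho^\epsilon),\qquad\rho^\epsilon(0)=\rho_0.\tag{2.1}$$

In a consistent model, $\rho^\epsilon=r$ for all $\epsilon$. For the converse we use the energy-based parameterization proposed in Section 2.2 of ABV.

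**Assumption 2.** There is a smooth function $E$ with $s=-\nabla E$, and the functions

$$\theta_0=-E(0,\cdot)-\log\rho_0,\qquad R=\nabla\cdot b-\partial_tE-b\cdot\nabla E$$

are bounded, as are their spatial gradients.

Writing $\operatorname{osc}$ for the supremum minus the infimum over $\Omega$, we set

$$K=\operatorname{osc}\theta_0+\int_0^1\operatorname{osc}R(t,\cdot)\,dt.$$

**Remark 3.** A consistent model satisfies Assumption 2 with $E=-\log r$ and $K=0$. On the torus, the assumption says only that $s$ is a gradient. On $\mathbb R^d$, it holds for example after arbitrary smooth, compactly supported changes to the fields $b,E$ of a consistent model. It involves no smallness condition and no functional inequality.

### 2.2 Complex diffusion coefficients and a sum rule

Our first result expresses the defect, which involves all times, through the outputs at $t=1$.

**Theorem 4 (Sum rule).** *Under Assumption 2, the map $\epsilon\mapsto\rho^\epsilon(1)/r(1)$ extends to a bounded continuous map from $\overline{\mathbb C}_+$ to $L^2(r(1))$, holomorphic on $\mathbb C_+$. The function*

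$$F(\epsilon)=\frac{\rho^\epsilon(1)-r(1)}{\epsilon\,r(1)}$$

*belongs to $H^2$, and*

$$e^{-K}\,\mathcal I\ \le\ \frac1{2\pi}\int_{\mathbb R}\|F(i\xi)\|^2_{L^2(r(1))}\,d\xi\ \le\ e^{K}\,\mathcal I.\tag{2.2}$$

The proof is in Appendices B.1 and B.2. The constants involve neither the dimension nor the Lipschitz constant of $b$, and they tend to one as $K\to0$. The lower bound says that errors made at different times cannot cancel across the whole sweep.

The imaginary axis can be eliminated in favor of actual samplers.

**Corollary 5.** *Under Assumption 2, let $\epsilon_1,\epsilon_2,\dots$ be distinct positive numbers satisfying (1.3). Let $\mathsf C_n=\big(1/(\epsilon_j+\epsilon_k)\big)_{j,k\le n}$ and*

$$\mathcal Q_n=\sum_{j,k\le n}(\mathsf C_n^{-1})_{jk}\int_\Omega\frac{\big(\rho^{\epsilon_j}(1)-r(1)\big)\big(\rho^{\epsilon_k}(1)-r(1)\big)}{\epsilon_j\epsilon_k\,r(1)}\,dx.$$

*Then $\mathcal Q_n$ is nondecreasing, and its limit lies in $[e^{-K}\mathcal I,e^K\mathcal I]$.*

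The first term is $\mathcal Q_1=2\chi^2(\rho^{\epsilon_1}(1)\,\|\,r(1))/\epsilon_1$, so the case $n=1$ is an upper bound on the ODE–SDE gap. Further samplers recover the part of the defect that the first one misses.

### 2.3 Rigidity

We can now answer the question of Section 1.1.

**Theorem 6 (Rigidity).** *Let $\mathcal E\subset(0,\infty)$.*

1. *Suppose that (1.3) holds. If a model satisfies Assumption 2 and $\rho^\epsilon(1)$ is the same for all $\epsilon\in\mathcal E$, then the model is consistent.*
2. *Suppose that $\sum_{\epsilon\in\mathcal E}1/\epsilon<\infty$. Then on every $\mathbb R^d$ there is an inconsistent model satisfying Assumption 2 with $\rho^\epsilon(1)=r(1)$ for all $\epsilon\in\mathcal E$.*

The proof is in Appendix B.3. When $\mathcal E$ is bounded away from zero, exactly one of the two cases applies. The first case also covers every interval and the sequence $1,\frac12,\frac13,\dots$.

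If the common output in part 1 is $\rho_1$, then $b$ and $s$ are an exact velocity and the exact score of a path of densities from $\rho_0$ to $\rho_1$. Thus, within Assumption 2, the mechanism identified by ABV is the only way to obtain a freely tunable diffusion coefficient.

For scores that are not gradients, the conclusion must be weakened, because adding to $s$ a field $e$ with $\nabla\cdot(re)=0$ changes no marginal of a consistent model. For analytic fields, a simpler argument shows that this is the only ambiguity.

**Proposition 7.** *Let $\Omega=\mathbb T^d$ and let $\rho_0,b,s$ be real-analytic. If $\rho^\epsilon(1)=r(1)$ for an unbounded set of $\epsilon$, then $\nabla\cdot\big(r(s-\nabla\log r)\big)=0$.*

The proof, also in Appendix B.3, sees only the Taylor series at $t=1$. It gives no estimate like (2.2).

## 3 Likelihood and diversity

In this section we work with consistent models, and write $\rho_1=r(1)$.

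### 3.1 An identity for two coefficients

For a smooth compactly supported function $v$ and $\epsilon>0$, set

$$v_t^\epsilon(x)=\mathbb E[v(X_1^\epsilon)\mid X_t^\epsilon=x],\qquad P_\epsilon v=v_0^\epsilon,\qquad\Gamma_\epsilon v=\nabla v^\epsilon.$$

**Lemma 8.** *These maps extend to bounded operators $P_\epsilon:L^2(\rho_1)\to L^2(\rho_0)$ and $\Gamma_\epsilon:L^2(\rho_1)\to L^2(r\,dx\,dt)^d$. For all $\epsilon,\epsilon'>0$,*

$$\langle v,v'\rangle-\langle P_\epsilon v,P_{\epsilon'}v'\rangle=(\epsilon+\epsilon')\langle\Gamma_\epsilon v,\Gamma_{\epsilon'}v'\rangle.\tag{3.1}$$

*Moreover, every $e\in L^2(r\,dx\,dt)^d$ satisfies*

$$\int_0^\infty\|\Gamma_\epsilon^*e\|^2d\epsilon\le\pi\|e\|^2.\tag{3.2}$$

The proof is in Appendix B.4. The identity is available because all the samplers share their marginals.

### 3.2 Likelihood control

Let $\hat b=b+e_b$ and $\hat s=s+e_s$, where the errors are bounded measurable vector fields, not both zero almost everywhere. They need not be gradients. Let $\hat\rho^\epsilon$ be the density of the corresponding SDE. Section 2.4 of ABV gives

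$$\mathsf{KL}(\rho_1\,\|\,\hat\rho^\epsilon(1))\le\tfrac12\mathcal B(\epsilon),\qquad\mathcal B(\epsilon)=\epsilon^{-1}\|e_b\|^2+\epsilon\|e_s\|^2,$$

with norms in $L^2(r\,dx\,dt)$. This bounds the ratio $\mathsf{KL}/\mathcal B$ at each scale of $\epsilon$. The next result bounds its sum over scales.

**Theorem 9.** *Let $J=\{\epsilon>0:\|e_b\|_\infty^2\le\epsilon\le\|e_s\|_\infty^{-2}\}$. There is an absolute constant $C_0$ such that*

$$\int_J\frac{\mathsf{KL}(\rho_1\,\|\,\hat\rho^\epsilon(1))}{\mathcal B(\epsilon)}\,\frac{d\epsilon}{\epsilon}\le C_0.$$

The proof is in Appendix B.5. The logarithmic length of $J$ tends to infinity as the errors tend to zero uniformly. By contrast, the subset of $J$ on which $\mathsf{KL}\ge\eta\mathcal B$ has logarithmic measure at most $C_0/\eta$.

### 3.3 Diversity

Although the marginals of a consistent model do not depend on $\epsilon$, the joint law of its input and output does. In the image experiments of ABV (Section 7.3), outputs generated from one input become more varied as $\epsilon$ grows. The following theorem describes what is possible in general. It uses their *mirror interpolants* (Section 3.3), in the linear form $x_t=A_tx_1+\gamma(t)z$ with $A_0=A_1=Id$.

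**Theorem 10 (Attainable correlations).** *Let $\epsilon_1,\dots,\epsilon_n>0$ be distinct and let $c_1,\dots,c_n\in\mathbb R$. The following are equivalent.*

1. *The matrix $\Big(\dfrac{1-c_jc_k}{\epsilon_j+\epsilon_k}\Big)_{j,k}$ is positive semidefinite.*
2. *The vector $(c_j)_j$ is a limit of vectors $\big(\operatorname{Corr}(f(X_0),g(X_1^{\epsilon_j}))\big)_j$, each arising from one consistent model and one pair of square-integrable observables $f,g$.*
3. *There is a sequence of mirror interpolants of the standard Gaussian on $\mathbb R^2$ along which $\mathbb E[X_1^{\epsilon_j}X_0^{\mathsf T}]\to\operatorname{diag}(c_j,0)$ for every $j$.*

For example, $c_j=(\epsilon_j-1)/(\epsilon_j+1)$ is admissible, since the matrix then has entries $2/((\epsilon_j+1)(\epsilon_k+1))$. An exact model can therefore be almost independent of its input at $\epsilon=1$ and reproduce one coordinate with correlation close to $0.98$ at $\epsilon=99$.

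For $\rho_1$ on $\mathbb R^d$ with finite second moment, define the *diversity* as the fraction of output variance that the input leaves unexplained:

$$\mathcal D(\epsilon)=\frac{\mathbb E\,|X_1^\epsilon-\mathbb E[X_1^\epsilon\mid X_0]|^2}{\mathbb E\,|X_1^\epsilon-\mathbb EX_1^\epsilon|^2}.$$

**Theorem 11.** *In every such consistent model, $\epsilon\mathcal D(\epsilon)$ is nondecreasing and $\mathcal D(\epsilon)/\epsilon$ is nonincreasing.*

Both theorems are proved in Appendix B.6. The fastest decay that Theorem 11 allows already occurs for the basic interpolant, as we show in Appendix A.

**Proposition 12.** *Let $\mathcal D_L$ be the diversity of (1.1) between the centered Gaussians with covariances $\begin{pmatrix}L^2&0\\0&1\end{pmatrix}$ and $\begin{pmatrix}L^2&L\\L&2\end{pmatrix}$. Then*

$$\lim_{\epsilon\to\infty}\ \lim_{L\to\infty}\ \epsilon\,\mathcal D_L(\epsilon)=\frac\pi8.$$

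## 4 Conclusion

Under Assumption 2, the outputs of a diffusion sweep decide whether the velocity and the score fit together at all times, and they measure the mismatch up to the factor $e^{\pm K}$. This is a statement about the information contained in exact output laws. The matrices $\mathsf C_n$ are badly conditioned, so Corollary 5 is not by itself a practical estimator. Consistency also does not imply that $r(1)$ is the data distribution.

We have not settled rigidity for smooth scores that are neither gradients nor analytic, or for unbounded residuals $R$. We also do not know whether (1.3) is necessary for sets that accumulate at zero.

## Appendix A. Bridging two elongated Gaussians

We prove Proposition 12. Divide the first coordinate by $L$ and call the resulting coordinates $(\xi,\zeta)$. As $L\to\infty$, the covariance of (1.1) converges in $C^1([0,1])$ to

$$C=\begin{pmatrix}n&t^2\\t^2&1+t^2\end{pmatrix},\qquad n=(1-t)^2+t^2.$$

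By the Gaussian formulas in Appendix A of ABV, the coefficients of (1.2) converge to those of

$$dX=\big(\tfrac12\dot C-\epsilon\,e_2e_2^{\mathsf T}\big)C^{-1}X\,dt+\sqrt{2\epsilon}\,e_2\,dW.$$

Hence $\mathcal D_L(\epsilon)$ tends to $\mathcal D_\infty(\epsilon)=\operatorname{Var}(\xi_1\mid X_0)$, computed for this linear SDE.

Put $k=t^2/n$ and $\sigma^2=1+t^2-t^4/n\ge1$. The variables $y_1=\xi/\sqrt n$ and $y_2=(\zeta-k\xi)/\sigma$ are independent standard Gaussians at each time. The ODE part of the dynamics is therefore a rotation in these variables, and

$$dy_1=\omega y_2\,dt,\qquad dy_2=-\omega y_1\,dt-\epsilon\sigma^{-2}y_2\,dt+\sqrt{2\epsilon}\,\sigma^{-1}dW,$$

where

$$\omega=\mathbb E[\dot y_1y_2]=\frac{\dot C_{12}-k\dot C_{11}}{2\sigma\sqrt n}=\frac{t(1-t)}{\sigma n^{3/2}}.$$

Write $\mathbb E[y_1(1)\mid y(t)]=p(t)y_1(t)+q(t)y_2(t)$. Then

$$\dot p=\omega q,\qquad\dot q=\epsilon\sigma^{-2}q-\omega p,\qquad(p,q)(1)=(1,0).$$

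It follows that $p^2+q^2\le1$, and that

$$\mathcal D_\infty(\epsilon)=2\epsilon\int_0^1\sigma^{-2}q^2\,dt,\qquad q(t)=\int_t^1e^{-\epsilon\int_t^{t'}\sigma^{-2}}\omega(t')p(t')\,dt'.$$

Thus $q=O(1/\epsilon)$ and $p\to1$ uniformly, and $\epsilon q\to\sigma^2\omega$ on $[0,1)$. Dominated convergence and the substitution $u=t/(1-t)$ give

$$\epsilon\,\mathcal D_\infty(\epsilon)\to2\int_0^1\frac{t^2(1-t)^2}{n^3}\,dt=2\int_0^\infty\frac{u^2\,du}{(1+u^2)^3}=\frac\pi8.\qquad\blacksquare$$

## Appendix B. Proofs

### B.1 The Fokker–Planck equation for complex $\epsilon$

Let $\Phi_t$ be the flow of $b$, and set $\theta=-E-\log r$. The transport equation for $r$ gives

$$\nabla\theta=s-\nabla\log r,\qquad(\partial_t+b\cdot\nabla)\theta=R.$$

Adding a Lipschitz function of $t$ to $E$ changes neither $s$ nor $K$. We may therefore assume that $\inf\theta_0=0$ and $\inf_xR(t,x)=0$ for almost every $t$. With $\kappa(t)=\operatorname{osc}R(t,\cdot)$, we then have

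$$0\le R\le\kappa(t),\qquad0\le\theta(t,\cdot)\le\operatorname{osc}\theta_0+\int_0^t\kappa.\tag{B.1}$$

Let $\mathcal H=L^2(\rho_0;\mathbb C)$, and let $V=H^1(\rho_0;\mathbb C)$ be the weighted Sobolev space. Define

$$m_t=e^{\theta(t,\Phi_t)/2},\qquad\tilde R_t=R(t,\Phi_t),\qquad J_t=(D\Phi_t)^{-\mathsf T},$$

so that $\dot m=\frac12\tilde Rm$. Define also

$$D_t\psi=m_tJ_t\nabla(\psi/m_t),\qquad a_t(\psi,\chi)=\langle D_t\psi,D_t\chi\rangle_{L^2(\rho_0)}.$$

Our assumptions bound $J_t^{\pm1}$, $\partial_tJ_t$, $\nabla\log m_t$ and $\partial_t\nabla\log m_t$. Consequently, uniformly in $t$,

$$a_t(\psi,\psi)+\|\psi\|^2\asymp\|\psi\|_V^2,\qquad|\dot a_t(\psi,\psi)|\le C\|\psi\|_V^2,\qquad\|\tilde R_t\psi\|_V\le C\|\psi\|_V.\tag{B.2}$$

The right side of (2.1) equals $\epsilon\nabla\cdot\big(e^{-E}\nabla(e^E\rho^\epsilon)\big)$. Substitute

$$(\rho^\epsilon/r)(t,\Phi_t)=m_t\psi(t),\tag{B.3}$$

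and replace a test function $\varphi$ by $\chi=m_t\,\varphi\circ\Phi_t$. Equation (2.1) becomes

$$\langle\dot\psi,\chi\rangle+\tfrac12\langle\tilde R_t\psi,\chi\rangle+\epsilon\,a_t(\psi,\chi)=0\qquad(\chi\in V).\tag{B.4}$$

**Lemma 13.** *Fix an initial datum in $V$. For each $\epsilon\in\overline{\mathbb C}_+$, equation (B.4) has a unique solution $\psi^\epsilon\in L^\infty(0,1;V)\cap W^{1,\infty}(0,1;V')$. With $C$ independent of $t,\epsilon,\epsilon'$,*

$$\|\psi^\epsilon(t)\|_V\le C,\qquad\|\psi^\epsilon(t)-\psi^{\epsilon'}(t)\|^2\le C|\epsilon-\epsilon'|.$$

*For each $t$, the map $\epsilon\mapsto\psi^\epsilon(t)\in V$ is holomorphic on $\mathbb C_+$ and weakly continuous on $\overline{\mathbb C}_+$.*

*Proof.* Let $\Pi_n$ be the spectral projection onto $[0,n]$ of the self-adjoint operator on $\mathcal H$ associated with the inner product of $V$. It is a contraction on $\mathcal H$ and on $V$, and it tends strongly to the identity on both. On its range, $a_t$ is represented by a bounded operator $A_n(t)\ge0$. The solution of

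$$\dot\psi_n=-\epsilon A_n\psi_n-\tfrac12\Pi_n\tilde R\psi_n,\qquad\psi_n(0)=\Pi_n\psi(0),$$

is entire in $\epsilon$. The quantity $Y=a_t(\psi_n,\psi_n)+\|\psi_n\|^2$ satisfies

$$\begin{aligned}\dot Y={}&\dot a_t(\psi_n,\psi_n)-2\operatorname{Re}\epsilon\,\big(\|A_n\psi_n\|^2+a_t(\psi_n,\psi_n)\big)\\&-\operatorname{Re}a_t(\Pi_n\tilde R\psi_n,\psi_n)-\langle\tilde R\psi_n,\psi_n\rangle.\end{aligned}$$

By (B.2), $\dot Y\le CY$, with $C$ independent of $n$ and $\epsilon$. This bounds $\psi_n$ in $V$ and, for each fixed $\epsilon$, bounds $\dot\psi_n$ in $V'$. A subsequence therefore converges weakly in $V$, at every time, to a solution.

For the difference $\delta=\psi^\epsilon-\psi^{\epsilon'}$ of two solutions, the usual energy identity (Lions and Magenes, 1972) gives

$$\frac d{dt}\|\delta\|^2\le2|\epsilon-\epsilon'|\,|a_t(\psi^{\epsilon'},\delta)|.$$

This proves uniqueness and the second estimate. By uniqueness the whole sequence $\psi_n$ converges, so Montel's theorem gives holomorphy. Weak continuity in $V$ follows from the two estimates. $\blacksquare$

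We next check that, for real $\epsilon>0$ and $\psi(0)=1/m_0$, this solution represents the law of the SDE. Testing (B.4) with the negative part of $\psi$ shows that $\psi\ge0$. Since $D_tm_t=0$, the mass $\langle\psi,m_t\rangle$ is constant and equal to one. Thus (B.3) defines a probability solution of (2.1) with locally square-integrable gradient. On the torus such a solution is unique. On $\mathbb R^d$, the maximum principle shows that it dominates the law of the SDE killed on leaving any ball. The SDE does not explode and both laws have mass one, so they coincide.

### B.2 Proofs of Theorem 4 and Corollary 5

Take $\psi(0)=1/m_0$. The extension in Theorem 4 is given by Lemma 13 and (B.3). At $\epsilon=0$ the solution is $\phi=1/m$, and

$$a_t(\phi,\phi)=\int_\Omega e^{-\theta}|\nabla\theta|^2r\,dx.\tag{B.5}$$

Fix $T\in(0,1]$ and set

$$S(T)=\int_0^Ta_t(\phi,\phi)\,dt,\qquad G(\epsilon)=\int_0^Ta_t(\phi-\psi^\epsilon,\phi)\,dt.$$

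By Lemma 13, $G$ is holomorphic on $\mathbb C_+$ and continuous on its closure. For real $x>0$, testing (B.4) with $\psi^x$ gives $2x\int_0^Ta_t(\psi^x,\psi^x)\,dt\le\|\psi(0)\|^2$. Therefore

$$G(0)=0,\qquad\lim_{x\to+\infty}G(x)=S(T).\tag{B.6}$$

For $\epsilon\ne0$, the function $w^\epsilon=(\phi-\psi^\epsilon)/\epsilon$ starts at zero and satisfies

$$\langle\dot w,\chi\rangle+\tfrac12\langle\tilde Rw,\chi\rangle+\epsilon\,a_t(w,\chi)=a_t(\phi,\chi).$$

Testing with $w^\epsilon$ gives

$$\|w^\epsilon(T)\|^2+\int_0^T\langle\tilde Rw^\epsilon,w^\epsilon\rangle\,dt+2\operatorname{Re}\epsilon\int_0^Ta_t(w^\epsilon,w^\epsilon)\,dt=2\operatorname{Re}\frac{G(\epsilon)}\epsilon.\tag{B.7}$$

The left side is nonnegative by (B.1). Hence $\operatorname{Re}(G/\epsilon)$ is a nonnegative harmonic function. By Herglotz's theorem, there are $\alpha\ge0$ and a positive measure $\nu$ such that

$$\operatorname{Re}\frac{G(x+iy)}{x+iy}=\alpha x+\frac1\pi\int_{\mathbb R}\frac{x\,\nu(d\xi)}{x^2+(y-\xi)^2}.\tag{B.8}$$

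The function is continuous up to the boundary except possibly at zero, so $\nu$ has density $\operatorname{Re}\big(G(i\xi)/(i\xi)\big)$ on $\mathbb R\setminus\{0\}$. Setting $y=0$ gives

$$G(x)=\alpha x^2+\frac1\pi\int_{\mathbb R}\frac{x^2}{x^2+\xi^2}\,\nu(d\xi).$$

By (B.6), letting $x\to0$ shows that $\nu(\{0\})=0$. Letting $x\to\infty$ shows that $\alpha=0$ and $\nu(\mathbb R)=\pi S(T)$.

Now put $N(t)=\frac1{2\pi}\int\|w^{i\xi}(t)\|^2d\xi$ and integrate (B.7) along the imaginary axis, where its third term vanishes. We obtain the exact identity

$$N(T)+\frac1{2\pi}\int_0^T\!\!\int_{\mathbb R}\langle\tilde R_tw^{i\xi},w^{i\xi}\rangle\,d\xi\,dt=S(T).$$

This holds for every $T$. Thus $N$ is absolutely continuous, $N(0)=0$, and $S'-\kappa N\le N'\le S'$ almost everywhere. Consequently

$$\int_0^1e^{-\int_t^1\kappa}\,S'(t)\,dt\le N(1)\le S(1).$$

By (B.1) and (B.5), this implies $e^{-K}\mathcal I\le N(1)\le\mathcal I$. Finally, $F(\epsilon)\circ\Phi_1=-m_1w^\epsilon(1)$ and $1\le m_1^2\le e^K$, which proves (2.2). By (B.7) and (B.8), the integral of $\|w^\epsilon(1)\|^2$ over any vertical line is at most $2\pi S(1)$. Hence $F\in H^2$. $\blacksquare$

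For the corollary, the reproducing property shows that $\mathcal Q_n$ is the squared norm of the orthogonal projection of $F$ onto the functions $\sum_{j\le n}v_j/(\epsilon+\epsilon_j)$, with $v_j\in L^2(r(1))$. A function orthogonal to all these spaces vanishes at every $\epsilon_j$, so it is zero by (1.3). Thus $\mathcal Q_n$ increases to $\|F\|_{H^2}^2$. $\blacksquare$

### B.3 Proofs of Theorem 6 and Proposition 7

**Theorem 6, part 1.** The bounded holomorphic function $\rho^\epsilon(1)/r(1)$ is constant on $\mathcal E$, and hence on $\mathbb C_+$. By continuity at zero, it equals $1$. So $F=0$, and the lower bound in (2.2) gives $\mathcal I=0$.

**Theorem 6, part 2.** It suffices to treat $d=1$, since we can append stationary Gaussian coordinates with $b=0$ and $s=-x$. Take

$$f(y)=\tanh y,\qquad\rho_0(y)\propto\cosh^2y\;e^{-\frac12\cosh^2y}.$$

Then $(\rho_0f')'=-f\rho_0$ and $\int f\rho_0=0$. Given a nonzero $\mu\in C_c^\infty(0,1)$ with $|\mu|\le\frac12$, define

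$$M_t=1+\mu(t)f,\qquad\Phi_t(y)=\int_0^yM_t^{-1/2},\qquad b=\dot\Phi_t\circ\Phi_t^{-1},\qquad e^{-E}=r\cdot(M_t\circ\Phi_t^{-1}).$$

We have $\theta_0=0$ and

$$R\circ\Phi_t=\frac{\dot\mu f}{M_t},\qquad\partial_xb=-\frac R2,\qquad s\circ\Phi_t=M_t^{1/2}\big(-\sinh y\cosh y+O(1)\big).$$

So this is a model satisfying Assumption 2. It is inconsistent because $\theta\circ\Phi_t=\log M_t$ is not constant in space when $\mu(t)\neq0$.

For $u=(\rho^\epsilon/r)\circ\Phi_t$, equation (2.1) reads

$$\rho_0\,\partial_tu=\epsilon\,\big(\rho_0(M_tu'-M_t'u)\big)'.$$

If $u=1+c(t)f$, then $M_tu'-M_t'u=(c-\mu)f'$, and the equation reduces to $\dot c=\epsilon(\mu-c)$ with $c(0)=0$. By uniqueness, $\rho^\epsilon(1)=r(1)$ exactly when

$$\int_0^1e^{-\epsilon\tau}\mu(1-\tau)\,d\tau=0.\tag{B.9}$$

It remains to arrange (B.9) on $\mathcal E=\{\epsilon_k\}$. The entire function $q(z)=(1-z^2)\sinh^2(2z)/(2z)^2$ has exponential type $4$, vanishes at $1$, and equals $1+O(z^2)$ near zero. On the imaginary axis,

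$$|q(i\xi)|=\Big(\frac{\sin^2\xi}{\xi^2}+\sin^2\xi\Big)\cos^2\xi\le(1+\sin^2\xi)(1-\sin^2\xi)\le1.$$

The Phragmén–Lindelöf principle gives $|q(z)|\le e^{4|\operatorname{Re}z|}$. Choose $k_0$ with $4\sum_{k>k_0}1/\epsilon_k<\frac14$. Let $\hat\chi$ be the Laplace transform of a nonzero real function $\chi\in C_c^\infty(\frac14,\frac34)$. By the Paley–Wiener theorem,

$$\hat\chi(z)\prod_{k\le k_0}(z-\epsilon_k)\prod_{k>k_0}q(z/\epsilon_k)$$

is the Laplace transform of a nonzero real function in $C_c^\infty(0,1)$. A small multiple of this function can serve as $\mu(1-\cdot)$. $\blacksquare$

**Proposition 7.** Put $f_t=\nabla\cdot(rs-\nabla r)$, and let $U_\epsilon(t)$ propagate (2.1) from time $t$ to time $1$. Duhamel's formula gives

$$\rho^\epsilon(1)-r(1)=-\epsilon\int_0^1U_\epsilon(t)f_t\,dt.$$

In the time variable $\epsilon t$, the diffusion is fixed and the drift $s+b/\epsilon$ is bounded uniformly for $\epsilon\ge1$. Doeblin's argument therefore bounds the $L^1$ operator norm of $U_\epsilon(1-\tau/\epsilon)$ on mean-zero functions by $Ce^{-c\tau}$. For fixed $\tau$, the rescaled drift converges uniformly to $s(1,\cdot)$. Hence this operator converges to $e^{\tau\mathcal L}$, where $\mathcal Lu=\Delta u-\nabla\cdot(s(1,\cdot)u)$.

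Suppose that the analytic function $f$ is not zero. Then $f_t=(1-t)^kf_*+O((1-t)^{k+1})$ for some $k\ge0$ and some mean-zero $f_*\ne0$. Dominated convergence yields

$$\epsilon^k\big(\rho^\epsilon(1)-r(1)\big)\to-\int_0^\infty\tau^ke^{\tau\mathcal L}f_*\,d\tau.$$

The integral is nonzero, because $(-\mathcal L)^{k+1}$ maps it to $k!f_*$. This contradicts the hypothesis. $\blacksquare$

### B.4 Proof of Lemma 8

Take $E=-\log r$, so that $m=1$ and $R=0$. Apply Lemma 13 in reversed time with terminal datum $v\circ\Phi_1$, and compose the solution with $\Phi_t^{-1}$. The result solves the backward Kolmogorov equation of (1.2). It is smooth by parabolic regularity, and testing with truncations bounds it by $\|v\|_\infty$. Itô's formula then identifies it with $v^\epsilon$.

The weak equations for two such solutions give

$$\frac d{dt}\int v_t^\epsilon\,v_t'^{\epsilon'}\,r\,dx=(\epsilon+\epsilon')\int\nabla v_t^\epsilon\cdot\nabla v_t'^{\epsilon'}\,r\,dx.$$

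Integrating in time gives (3.1). Its diagonal case gives the boundedness of both operators, and the identity extends by density. Lemma 13 shows that $P_\epsilon$ is strongly continuous in $\epsilon>0$, and (3.1) then shows the same for $\Gamma_\epsilon$.

Let $\epsilon\mapsto v(\epsilon)\in L^2(\rho_1)$ be a step function with compact support in $(0,\infty)$. The kernel $1/(\epsilon+\epsilon')$ is positive semidefinite, and by Hilbert's inequality it has norm $\pi$ on $L^2(0,\infty)$. Hence (3.1) gives

$$\Big\|\int\Gamma_\epsilon v(\epsilon)\,d\epsilon\Big\|^2\le\iint\frac{\langle v(\epsilon),v(\epsilon')\rangle}{\epsilon+\epsilon'}\,d\epsilon\,d\epsilon'\le\pi\int\|v(\epsilon)\|^2d\epsilon.$$

Inequality (3.2) is the dual statement. $\blacksquare$

### B.5 Proof of Theorem 9

In this proof $C$ denotes absolute constants. Fix $\epsilon\in J$ and set $\mathcal B_\infty=\epsilon^{-1}\|e_b\|_\infty^2+\epsilon\|e_s\|_\infty^2\le2$. Along the exact SDE, define

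$$N_t=\frac1{\sqrt{2\epsilon}}\int_0^t(e_b+\epsilon e_s)\cdot dW,\qquad Z_t=\exp\big(N_t-\tfrac12\langle N\rangle_t\big).$$

Then $d\langle N\rangle_t\le\mathcal B_\infty\,dt$ and $\mathbb E\langle N\rangle_1\le\mathcal B$. By Girsanov's theorem, $h=\hat\rho^\epsilon(1)/\rho_1$ equals $\mathbb E[Z_1\mid X_1^\epsilon]$. Itô's formula gives

$$v(X_1^\epsilon)=v_0^\epsilon(X_0)+\sqrt{2\epsilon}\int_0^1\nabla v_t^\epsilon\cdot dW,$$

and therefore $\mathbb E[N_1\mid X_1^\epsilon]=\Gamma_\epsilon^*(e_b+\epsilon e_s)$.

We now bound the nonlinear terms. The function $y(t)=\mathbb E(Z_t-1)^2$ satisfies

$$y(t)=\mathbb E\int_0^tZ^2\,d\langle N\rangle\le2\mathcal B+2\mathcal B_\infty\int_0^ty,$$

so $y\le C\mathcal B$. It follows that

$$\mathbb E(Z_1-1-N_1)^2=\mathbb E\int_0^1(Z-1)^2d\langle N\rangle\le C\mathcal B_\infty\mathcal B.$$

Since $\langle N\rangle_1\le2$, the Burkholder–Davis–Gundy inequality also gives

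$$\mathbb E(\log Z_1)^4\le C\,\mathbb E\langle N\rangle_1^2\le C\mathcal B_\infty\mathcal B.$$

For $h>0$ we have $h-1-\log h\le3(h-1)^2+(\log^-h)^4$, and the last term is convex in $h$. Taking expectations and using the conditional Jensen inequality, we obtain

$$\mathsf{KL}(\rho_1\,\|\,\hat\rho^\epsilon(1))\le C\big(\|\Gamma_\epsilon^*e_b\|^2+\epsilon^2\|\Gamma_\epsilon^*e_s\|^2+\mathcal B_\infty\mathcal B\big).$$

After division by $\epsilon\mathcal B$, the right side is at most

$$C\Big(\frac{\|\Gamma_\epsilon^*e_b\|^2}{\|e_b\|^2}+\frac{\|\Gamma_\epsilon^*e_s\|^2}{\|e_s\|^2}+\frac{\mathcal B_\infty}\epsilon\Big),$$

where a term is omitted if its error vanishes. By (3.2), each of the first two terms has integral at most $\pi$. The integral of the third over $J$ is at most $2$. $\blacksquare$

### B.6 Proofs of Theorems 10 and 11

**Theorem 10.** Statement 3 clearly implies statement 2.

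To see that 2 implies 1, normalize $f$ and $g$ to have mean zero and variance one. Put $p_j=P_{\epsilon_j}g$, so that the correlations are $c_j=\langle f,p_j\rangle$. By (3.1),

$$\frac{1-c_jc_k}{\epsilon_j+\epsilon_k}=\langle\Gamma_{\epsilon_j}g,\Gamma_{\epsilon_k}g\rangle+\frac{\langle p_j-c_jf,\,p_k-c_kf\rangle}{\epsilon_j+\epsilon_k}.$$

The first matrix on the right is a Gram matrix. The second is the entrywise product of two positive semidefinite matrices. Their sum is positive semidefinite, and this property passes to limits.

It remains to show that 1 implies 3. Let $H_t$ be a smooth path of positive definite $2\times2$ matrices with $H_0=H_1=Id$. Take $A_t=H_t^{-1/2}$ and $\gamma(t)=\eta\,t(1-t)$. The mirror interpolant has covariance $C=A^2+\gamma^2Id$ and fields

$$b=(\dot AA+\gamma\dot\gamma\,Id)\,C^{-1}x,\qquad s=-C^{-1}x.$$

As $\eta\to0$, the matrix $\mathbb E[X_t^\epsilon X_0^{\mathsf T}]$ therefore tends to $A_tU_t$, where $\dot U=-\epsilon H_tU$ and $U_0=Id$. The matrix $U_1$ depends continuously on $H\in L^1(0,1)$. Simultaneously at all the $\epsilon_j$, we can thus approximate any finite product of factors

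$$Id-\Pi+e^{-\tau\epsilon}\Pi,\tag{B.10}$$

where $\Pi$ is a rank-one orthogonal projection and $\tau\in[0,\infty]$. Taking $\tau=\infty$ gives all rank-one projections. Products of projections onto slowly turning lines then approximate $ue_1^{\mathsf T}$, for any unit vector $u$.

By Pick's theorem (Garnett, 2007), statement 1 provides a holomorphic function $c$ on $\mathbb C_+$ with $|c|\le1$ and $c(\epsilon_j)=c_j$. Averaging it with $\overline{c(\bar\epsilon)}$ makes it real on the real axis. The function $\zeta\mapsto c((1-\zeta)/\tau)$ is bounded by one on the unit disc, and its value at $e^{-\tau\epsilon_j}$ tends to $c_j$ as $\tau\to0$. Taking a small $\tau$ and then a Fejér mean, we obtain a real polynomial $p$, bounded by one on the disc, with $p(e^{-\tau\epsilon_j})$ as close to $c_j$ as we wish.

The Fejér–Riesz theorem gives a real polynomial $q$ such that $v=(p,q)^{\mathsf T}$ has unit length on the circle. Write $v=\sum_{k\le\ell}v_k\zeta^k$ with $v_\ell\ne0$. If $\ell\ge1$, the coefficient of $\zeta^\ell$ in $v(\zeta)\cdot v(1/\zeta)=1$ gives $v_\ell\cdot v_0=0$. Let $\Pi$ project onto $v_\ell$. Then $(Id-\Pi+\zeta^{-1}\Pi)v$ is a polynomial of lower degree, still of unit length on the circle.

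By induction, $v(e^{-\tau\epsilon})=\tilde U(\epsilon)u$, where $\tilde U$ is a product of factors (B.10) and $u$ is a unit vector. Hence we can approximate

$$(e_1e_1^{\mathsf T})\,\tilde U(\epsilon)\,(ue_1^{\mathsf T})=\operatorname{diag}\big(p(e^{-\tau\epsilon}),0\big),$$

which proves statement 3. $\blacksquare$

**Theorem 11.** Let $g$ be the centered coordinate vector, scaled to have unit norm in $L^2(\rho_1)^d$. Put $p=P_\epsilon g$ and $p'=P_{\epsilon'}g$, so that $\mathcal D(\epsilon)=1-\|p\|^2$. Applying the Cauchy–Schwarz inequality to both inner products involving $\epsilon$ and $\epsilon'$ in (3.1) gives

$$1-\|p\|\|p'\|\le\frac{\epsilon+\epsilon'}{2\sqrt{\epsilon\epsilon'}}\sqrt{\mathcal D(\epsilon)\mathcal D(\epsilon')}.$$

If one diversity vanishes, so does the other. Otherwise write $\|p\|=\tanh u$ and $\|p'\|=\tanh u'$. The inequality becomes

$$\cosh(u-u')\le\cosh\big(\tfrac12\log(\epsilon/\epsilon')\big).$$

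Since $\log\mathcal D=-2\log\cosh u$ is $2$-Lipschitz in $u$, we conclude that $|\log\mathcal D(\epsilon)-\log\mathcal D(\epsilon')|\le|\log\epsilon-\log\epsilon'|$. This is equivalent to the two monotonicity statements. $\blacksquare$
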